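# Beyond Cheeger's Inequality: Probabilistic Cuts without Bad Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic relaxations make graph cuts trainable by gradient methods, but they do not guarantee that training finds a good cut. We give a loss for which it does. It combines instance discrimination with a cross-entropy between neighbors, and down-weights each edge by the Hellinger distance between its endpoints. Targets and weights are frozen when differentiating.

On every $n$-vertex graph, once one scale parameter is set within a factor of two, **every stationary point** rounds to a Normalized Cut within $O(\sqrt{\log n})$ of the optimum. So do the averaged natural-gradient iterates. This is the ratio of Arora, Rao and Vazirani, obtained without semidefinite programming, maximum flows or chaining. The same analysis sharpens their ratio to $O(\sqrt{\log c})$, where $c$ is the number of edges in an optimal cut. The previous bound in terms of $c$ was $O(\log c)$.

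## 1 Introduction

Many self-supervised objectives ask related samples to make similar predictions. Training them amounts to partitioning a similarity graph, and the standard measure of such a partition is the Normalized Cut (Shi and Malik, 2000). Spectral clustering controls this measure only through Cheeger's inequality: if the optimum is $\varphi$, it finds a cut of value $O(\sqrt\varphi)$. The resulting ratio can be polynomially large (Guattery and Miller, 1998). It can be $\Omega(n)$ even when every eigenvector is swept (Gunluk and Oliveira, 2026).

Ghriss and Monteleoni (2025) and Ghriss (2025) replace eigenvectors by soft assignments, and train them on differentiable upper bounds for the expected cut. Their guarantees compare the surrogate with the expected cut. They do not compare the result of training with the best cut. Worst-case ratios of $O(\sqrt{\log n})$ are known (Arora, Rao and Vazirani, 2009), but they come from semidefinite programs and flow computations.

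In this work we show that training soft assignments can achieve that ratio and refine it. The main change to the usual neighbor cross-entropy is a weight that limits how much probability can cross an edge. Our contributions are:

- **A global guarantee for training.** At the right scale, every stationary point of the loss gives an $O(\sqrt{\log n})$-approximation. So does averaged natural-gradient descent from any balanced start, including the fully collapsed one (Theorem 2).
- **A sharper approximation ratio.** For polynomially bounded weights, we obtain a deterministic polynomial-time ratio of $O(\sqrt{\log(1+\min\{|S|,c\})})$. Here $S$ is the smaller side of an optimal cut and $c$ is its number of cut edges (Corollary 1).
- **A learned graph with optimal distortion.** Training produces a similarity graph in which sparse cuts need only be found to constant accuracy (Theorem 1). The loss of $\sqrt{\log n}$ in this statement is unavoidable for any similarity graph (Proposition 1).
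- **More clusters and minibatches.** The ratio $O(\sqrt{\log n})$ extends to any fixed number of clusters (Theorem 3) and to edge sampling (Proposition 2).

## 2 Preliminaries

Let $G=(V,E,W)$ be a connected undirected weighted graph with $n\ge2$ vertices, no loops, and degrees $d_i$. A sum over $ij\in E$ counts each edge once. Given vertex sizes $s_i>0$, put
$$
\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}W_{ij},\qquad \operatorname{vol}(S)=\sum_{i\in S}s_i,\qquad \varphi(S)=\frac{\operatorname{cut}(S)}{\operatorname{vol}(S)} .
$$
The cost of a partition into nonempty clusters is
$$
\operatorname{GraphCut}(C_1,\dots,C_k)=\tfrac12\sum_{\ell=1}^k\varphi(C_\ell).
$$
Sizes $s_i=d_i$ give the Normalized Cut, and equal sizes give the Ratio Cut. If $\operatorname{vol}(S)\le\operatorname{vol}(V)/2$, then $\operatorname{GraphCut}(S,\bar S)$ lies between $\varphi(S)/2$ and $\varphi(S)$.

Scaling all sizes does not change approximation ratios. We therefore assume $s_i\ge d_i$, so that $\varphi\le1$. For running times and for Proposition 2, we also assume that weights and sizes are integers bounded by a polynomial in $n$. We count real arithmetic operations.

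### 2.1 Probabilistic Relaxation

With independent assignments, the expected GraphCut is multilinear in the rows of the assignment matrix. Any partition that every single-vertex move makes worse is therefore a strict local minimum.

Such minima can be poor. Take four cliques $Q_1,\dots,Q_4$ of size $n/4\ge3$. Add perfect matchings $Q_1$–$Q_2$ and $Q_3$–$Q_4$, and single edges $Q_1$–$Q_3$ and $Q_2$–$Q_4$. The cut around $Q_1\cup Q_3$ is a strict local minimum, and it costs $n/4$ times as much as the cut around $Q_1\cup Q_2$.

We use more labels than clusters. Fix a partition of $V$ into *cells* $V_z$, indexed by labels $z\in Z$. By default every vertex is its own cell. Write $V_A=\bigcup_{z\in A}V_z$, and let $e_i\in\mathbb R^Z$ be the one-hot vector of the cell containing $i$.

An *assignment* $P$ gives each vertex a probability vector $p_i$ on $Z$. It is *balanced* if
$$
\sum_is_ip_i=\sum_is_ie_i .
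$$
The one-hot assignment is balanced. So is the collapsed assignment $p_{iz}=\operatorname{vol}(V_z)/\operatorname{vol}(V)$.

## 3 Proposed Method

Fix a scale $\lambda\ge1$ and a resolution $r\ge1$, and put $H=1+\ln(1+r)$. The default is $r=n$. Define a smoothed Hellinger distance and the edge weights
$$
h(p,q)^2=\sum_{z\in Z}\Big(\sqrt{p_z+1/r}-\sqrt{q_z+1/r}\Big)^2,\qquad
a_{ij}(P)=\frac{W_{ij}}{\sqrt{\lambda^{-2}+h(p_i,p_j)^2}} .
$$
On hard assignments, the probabilistic cut $\sum_{ij\in E}W_{ij}h(p_i,p_j)$ is proportional to the weight of the cut edges. The $a_{ij}$ are its smoothed reweighted-least-squares weights.

With $\operatorname{CE}(q\|p)=-\sum_zq_z\ln p_z$, the loss is
$$
\boxed{\;\mathcal L(P\mid Q)=\sum_i s_i\operatorname{CE}(e_i\|p_i)+\lambda\sum_{i,j}a_{ij}(Q)\operatorname{CE}(q_j\|p_i)\;}
$$
where $Q$ is a stop-gradient copy of $P$. For softmax assignments, the gradient in the logits of vertex $i$ is
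$$
\Gamma_i(P)=s_i(p_i-e_i)+\lambda\sum_ja_{ij}(P)\,(p_i-p_j).
$$
We call $P$ *stationary* if every $\Gamma_i(P)$ vanishes. In probability coordinates, the natural gradient for the $s$-weighted Fisher metric is $\Gamma_i/s_i$. The training step is therefore
$$
p_i^{t+1}=p_i^t-\tau\,\Gamma_i(P^t)/s_i,\qquad 0<\tau\le\frac1{4\lambda^2}. \tag{1}
$$

This step is an average. Put $\kappa_{ij}=\tau\lambda a_{ij}(P^t)/s_i$ and $\omega_i=1-\tau-\sum_j\kappa_{ij}$. Since $a_{ij}\le\lambda W_{ij}$,
$$
p_i^{t+1}=\omega_ip_i^t+\tau e_i+\sum_j\kappa_{ij}p_j^t,\qquad \sum_j\kappa_{ij}\le\tfrac14,\quad \omega_i\ge\tfrac12 . \tag{2}
$$
Because $s_i\kappa_{ij}$ is symmetric, any numbers $\xi_i$ satisfy
$$
\sum_is_i\Big(\omega_i\xi_i+\sum_j\kappa_{ij}\xi_j\Big)=(1-\tau)\sum_is_i\xi_i . \tag{3}
$$
Hence (1) maps balanced assignments to balanced assignments, and Brouwer's theorem gives a stationary point. Summing the $\Gamma_i$ shows that every stationary point is balanced.

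A *run* consists of $T\ge1/\tau$ steps from any balanced $P^0$. We write $\operatorname{Avg}$ for the average over $t=0,\dots,T-1$. A stationary point gives a constant run of any length.

### 3.1 The Entropy Budget

The distance $h$ is large enough to control the probability of a set of labels, and small enough to be controlled by entropy.

**Lemma 1 (Two bounds on the distance).** Let $\psi(p)=\sum_z(p_z+1/r)\ln(1+rp_z)$. For probability vectors on $Z$:

1. If $|A|\le r$, then $\big|\sum_{z\in A}(p_z-q_z)\big|\le3h(p,q)$.
2. We have $0\le\psi\le H$, and every convex combination $p'=\sum_\ell\alpha_\ell p_\ell$ satisfies
$$
\sum_\ell\alpha_\ell\psi(p_\ell)-\psi(p')\ge\sum_\ell\alpha_\ell\,h(p_\ell,p')^2 .
$$

For a run and a label set $A$, write
$$
f_i^t=\sum_{z\in A}p^t_{iz},\qquad v=\operatorname{vol}(V_A),\qquad a^t_{ij}=a_{ij}(P^t),\qquad h^t_{ij}=h(p_i^t,p_j^t).
$$

**Lemma 2 (Energy and entropy budgets).** For every run and every $A\subseteq Z$,
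$$
\operatorname{Avg}\sum_{ij\in E}a^t_{ij}(f^t_i-f^t_j)^2\le\frac{2v}{\lambda},\qquad
\operatorname{Avg}\sum_{ij\in E}a^t_{ij}(h^t_{ij})^2\big((f^t_i)^2+(f^t_j)^2\big)\le\frac{64Hv}{\lambda}.
$$

The cost of a rounded cut will be the geometric mean of these two bounds. Only one of them contains a logarithm, which explains the square root in our ratios. All proofs are in Appendix A.

### 3.2 The Learned Graph

A run defines a weighted graph on the labels, with loops:
$$
\widetilde W=\tfrac12(M+M^\top),\qquad M_{zz'}=\operatorname{Avg}\sum_{i\in V_z}s_i\,p^t_{iz'} .
$$
By balance, label $z$ has degree $\operatorname{vol}(V_z)$. Write $\widetilde{\operatorname{cut}}$ for the cut function of this graph, and $\widetilde\varphi(A)=\widetilde{\operatorname{cut}}(A)/\operatorname{vol}(V_A)$ for its conductance.

To round a label set $A$, compute the scores $y_i=\operatorname{Avg}\,(f_i^t)^2$. Let $X(A)$ be a set of smallest cut in $G$ among the sets $\{i:y_i>\theta\}$ with $\theta\in[1/2,3/4]$.

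**Theorem 1 (Transfer of cuts).** Every run has the following properties.

**(i)** For every $A\subseteq Z$ with $|A|\le r$ and every $S\subseteq V$,
$$
\widetilde{\operatorname{cut}}(A)\le3\lambda\operatorname{cut}(S)+\operatorname{vol}(S\triangle V_A)+\frac{\operatorname{vol}(V_A)}{\tau T}.
$$
At a stationary point the last term can be omitted.

**(ii)** For every $A\subseteq Z$,
$$
\operatorname{cut}(X(A))\le\frac{68\sqrt H}{\lambda}\operatorname{vol}(V_A),\qquad
\operatorname{vol}\big(X(A)\triangle V_A\big)\le10\,\widetilde{\operatorname{cut}}(A).
$$
Moreover, disjoint label sets round to disjoint vertex sets.

With the default cells and resolution, a set with $\varphi\ll1/\lambda$ has small conductance in $\widetilde W$. Conversely, a set of small *constant* conductance in $\widetilde W$ is close to a set with $\varphi=O(\sqrt{\log n}/\lambda)$.

The reweighting is what gives (i). If $h$ is replaced by zero, the stationary point is a personalized PageRank matrix, and the same argument gives $\lambda^2$ in place of $\lambda$. That is the quadratic loss of Cheeger's inequality.

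No other construction of $\widetilde W$ can improve the factor $\sqrt{\log n}$.

**Proposition 1 (Tightness).** Let $G$ be the hypercube $\{\pm1\}^d$ with unit edge weights, $s_i=d$, and $d$ sufficiently large. Let $\widetilde W$ be any symmetric nonnegative matrix on $V$ with row sums $d$. Suppose every half-cube $\{x:x_\ell=1\}$ has $\widetilde\varphi\le\delta$. Then some set $B$ of half the vertices has $\widetilde\varphi(B)\le2\sqrt\delta$, while
$$
\operatorname{vol}(X\triangle B)\le\frac{\operatorname{vol}(B)}{50}\quad\Longrightarrow\quad \operatorname{cut}(X)\ge\frac{\operatorname{vol}(B)}{60\sqrt d}.
$$

To apply this, take $\lambda=10^{-7}d$. Half-cubes have $\varphi=1/d$, so the stationary form of (i) allows $\delta=10^{-6}$. Any factor replacing $68\sqrt H$ in (ii) must then be at least $\lambda/(60\sqrt d)=\Omega(\sqrt{\log n})$.

### 3.3 Approximation Guarantees

Let $\mu_1\le\mu_2\le\cdots$ be the normalized Laplacian eigenvalues of $\widetilde W$. We use Cheeger's inequality for weighted graphs with loops (Chung, 1997), in the following form. Every nonempty set of at most half the volume has conductance at least $\mu_2/2$. Sweeping the second eigenvector finds such a set $B$ with conductance at most $\sqrt{2\mu_2}$.

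Our two-cluster output is $X=X(B)$.

**Theorem 2 (No bad stationary points).** Put $\gamma=2^{-14}$, and let $0<\operatorname{vol}(S)\le\operatorname{vol}(V)/2$. Suppose that at most $r$ cells contained in $S$ cover a $1-\gamma$ fraction of its volume. This always holds for the default cells and resolution. Suppose also that
$$
\frac{\gamma}{2\varphi(S)}\le\lambda\le\frac{\gamma}{\varphi(S)} .
$$
Then every stationary point, and every run with $\tau T\ge1/\gamma$, gives a nontrivial cut with
$$
\operatorname{GraphCut}(X,\bar X)\le C\sqrt{\ln(1+r)}\;\operatorname{GraphCut}(S,\bar S),
$$
where $C$ is an absolute constant.

The scale is found by trying powers of two. If $\varphi(S)>\gamma$, no training is needed, since every bipartition is then within a constant factor of $S$.

The cells can be any preliminary over-clustering. Building them from a spanning tree removes the dependence on $n$.

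**Corollary 1 (A ratio independent of $n$).** A deterministic polynomial-time algorithm returns a cut $X$ with the following property. For every $S$ with $0<\operatorname{vol}(S)\le\operatorname{vol}(V)/2$,
$$
\operatorname{GraphCut}(X,\bar X)\le O\Big(\sqrt{\ln\big(1+\min\{|S|,c(S)\}\big)}\Big)\operatorname{GraphCut}(S,\bar S),
$$
where $c(S)$ is the number of edges leaving $S$.

More generally, Theorem 1 turns any spectral guarantee at constant conductance into a multiplicative one. For $\Lambda\ge1$, a *$(k,k',\Lambda)$-rounding* is a procedure that returns $k'$ disjoint nonempty sets of conductance at most $1/20$ in any weighted graph with $\mu_k\le1/\Lambda$. Loops are allowed and count only toward volume.

**Theorem 3 (Several clusters).** Use singleton cells. Let $S_1,\dots,S_k$ be disjoint nonempty sets with $|S_\ell|\le r$ and $\varphi(S_\ell)\le\rho$. Suppose that $1/(16\Lambda\rho)\le\lambda\le1/(8\Lambda\rho)$. Take any stationary point, or any run with $\tau T\ge8\Lambda$. Then a $(k,k',\Lambda)$-rounding of $\widetilde W$, followed by $X(\cdot)$, gives $k'$ disjoint nonempty sets with
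$$
\varphi=O\big(\Lambda\sqrt{\ln(1+r)}\;\rho\big).
$$

Lee, Oveis Gharan and Trevisan (2014) find, in randomized polynomial time, $k$ disjoint sets of conductance $O(k^2\sqrt{\mu_k})$. They also find $\lfloor k/2\rfloor$ disjoint sets of conductance $O(\sqrt{\mu_k\log k})$. So we may take $\Lambda=O(k^4)$ for $k'=k$, and $\Lambda=O(\log k)$ for $k'=\lfloor k/2\rfloor$.

The first choice approximates GraphCut with exactly $k$ clusters within $O(k^5\sqrt{\log n})$ (Appendix A.6). The sharp inequality of Li (2026) shows that the required $k$ sets exist already for $\Lambda=O(\log k)$.

### 3.4 Batch-Based Training

At step $t$, replace $W$ by a random symmetric nonnegative matrix $W^t$, such as a rescaled batch of edges. Assume that the $W^t$ are independent, have mean $W$, and satisfy $\sum_jW^t_{ij}\le Rs_i$ for some $R\ge1$.

**Proposition 2 (Minibatches).** Let $\tau\le1/(4R\lambda^2)$ and
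$$
T\ge\max\Big\{1/\tau,\;2\big(R\lambda n^4\operatorname{vol}(V)\big)^2\ln(2n^4/\delta)\Big\}.
$$
With probability at least $1-\delta$, Theorem 1 holds for all $A$ and $S$ simultaneously, with $3$ and $68$ replaced by $6$ and $72$.

Theorems 2 and 3 then hold with different absolute constants.

**Time complexity.** A full-batch step costs $O(|E||Z|)$ operations, and the assignment takes $O(n|Z|)$ memory. Theorem 2 needs $O(\lambda^2)=O(\varphi(S)^{-2})$ steps. The scores can be computed by replaying the run. The matrix $\widetilde W$ is a smooth function of the edge weights, so one can differentiate through the whole run.

## 4 Related Work

**Differentiable cuts.** The neighbor cross-entropy is the pairwise training loss of Ghriss (2025). Instance discrimination (Wu et al., 2018), stop-gradients (Chen and He, 2021) and natural gradients (Amari, 1998) are standard. Total-variation relaxations (Szlam and Bresson, 2010; Hein and Bühler, 2010) are exact at their global minima, but their local optimizers carry no comparable ratio. We know of no earlier loss of this kind with a polylogarithmic worst-case ratio at every stationary point.

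**Diffusions.** With fixed weights, (1) is label propagation (Zhou et al., 2004), or personalized PageRank (Andersen, Chung and Lang, 2006). Our weight has the form used in edge-preserving image smoothing (Charbonnier et al., 1997). Feature-dependent diffusion also underlies the graph networks of Chamberlain et al. (2021).

**Approximation algorithms.** The ratio $O(\sqrt{\log n})$ is due to Arora, Rao and Vazirani (2009). Faster algorithms combine matrix multiplicative weights with flows (Arora and Kale, 2016; Sherman, 2009; Kolmogorov, 2023). A recent preprint reports a nearly matching integrality gap for the underlying semidefinite program (OpenAI, 2026). Louis and Makarychev (2014) obtain $O_\varepsilon(\sqrt{\log n\log k})$ for the largest expansion among $(1-\varepsilon)k$ clusters.

The work closest to Corollary 1 is that of Anand, Lee, Li and Saranurak (2024), who obtain $O(\log c)$ for sparsest cut. A square-root bound in terms of the optimum was known for *balanced* separators (Feige, Hajiaghayi and Lee, 2008). Our spanning-tree cells come from Feige and Mahdian (2006), whose technique Anand et al. also use.

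**Proof ingredients.** Entropy increments are known to control the distance between random walks from neighboring vertices (Erschler and Karlsson, 2010; Benjamini et al., 2015). Entropy is also the potential in the cut-matching game of Khandekar et al. (2007), which Anand et al. localize to small sets. The function $f^2/u$ in the proof of Lemma 2 comes from the Bellman proof of the Carleson embedding theorem (Nazarov, Treil and Volberg, 1999). Sweeping a squared function is the usual step in Cheeger's inequality.

## 5 Conclusion

Reweighting a neighbor cross-entropy by Hellinger distance has two effects. It keeps labels from leaking across sparse cuts, and it lets entropy pay for the cost of rounding. Together they give every stationary point the best known worst-case ratio for two-way Normalized Cut, and a better ratio when the optimal cut is small.

**Future directions.** It would be useful to extend the guarantee to assignments produced by a shared network, and to decide whether the iterates converge without averaging.

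**Limitations.** The theorems concern the stop-gradient loss above, with free assignment vectors. They do not apply to the hypergeometric envelope of Ghriss (2025). Rounding still uses a spectral step on the learned graph, although only at constant accuracy. The ratio in terms of $n$ alone matches the known one, and for large $k$ our bounds are weaker than those of semidefinite methods. We have not optimized constants or run experiments.

## Appendix A: Proofs

### A.1 Bounds on the Distance: Proof of Lemma 1

Put $x_z=\sqrt{p_z+1/r}$ and $x'_z=\sqrt{q_z+1/r}$. Then $p_z-q_z=(x_z-x'_z)(x_z+x'_z)$, and
$$
\sum_{z\in A}(x_z+x'_z)^2\le2\sum_{z\in A}(p_z+q_z+2/r)\le8 .
$$
Part 1 follows by Cauchy–Schwarz.

For part 2, every term of $\psi$ is nonnegative. Also $\sum_zp_z\ln(1+rp_z)\le\ln(1+r)$ and $r^{-1}\sum_z\ln(1+rp_z)\le1$, so $\psi\le H$.

For $a,b>0$, the function $x\ln(rx)$ at $a$ exceeds its tangent at $b$ by
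$$
a\ln(a/b)-a+b\;\ge\;2a\big(1-\sqrt{b/a}\big)-a+b=(\sqrt a-\sqrt b)^2 .
$$
Summing over coordinates gives
$$
\psi(p_\ell)\ge\psi(p')+\langle\nabla\psi(p'),p_\ell-p'\rangle+h(p_\ell,p')^2 .
$$
Average with weights $\alpha_\ell$. The linear terms cancel. ∎

### A.2 The Two Budgets: Proof of Lemma 2

Fix one step. Drop the index $t$, and use primes for time $t+1$. Let $g$ be the indicator of $V_A$. By (2) and balance,
$$
f_i'=\omega_if_i+\tau g_i+\sum_j\kappa_{ij}f_j,\qquad 0\le f_i\le1,\qquad\sum_is_if_i=v. \tag{4}
$$
In particular $f'_i\ge f_i/2$.

Since $\omega_i\ge\sum_j\kappa_{ij}$, any points $x$ and $(x_j)_{j\in V}$ of a Euclidean space satisfy
$$
\omega_i\|x_i-x\|^2+\sum_j\kappa_{ij}\|x_j-x\|^2\ge\frac12\sum_j\kappa_{ij}\|x_i-x_j\|^2 . \tag{5}
$$

**Energy.** Apply the variance identity to the average in (4), and then use (5) with $x=f_i'$:
$$
(f'_i)^2+\frac12\sum_j\kappa_{ij}(f_i-f_j)^2\le\omega_if_i^2+\tau g_i+\sum_j\kappa_{ij}f_j^2 .
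$$
Multiply by $s_i$, sum over $i$, and use (3). With $\Phi=\sum_is_if_i^2$, this gives
$$
\Phi'+\tau\lambda\sum_{ij\in E}a_{ij}(f_i-f_j)^2\le\Phi+\tau v .
$$
We have $0\le\Phi\le v$ at all times. Over the whole run, the middle terms therefore sum to at most $v+\tau Tv\le2\tau Tv$. This is the first bound.

**Entropy.** Put $u(p)=2-\psi(p)/H$, which lies in $[1,2]$. Write $u_i=u(p_i)$, $u'_i=u(p'_i)$, and
$$
\bar u_i=\omega_iu_i+\tau u(e_i)+\sum_j\kappa_{ij}u_j .
$$
The distance $h$ is Euclidean. Part 2 of Lemma 1 and (5) thus give
$$
u_i'-\bar u_i\ge\frac1{2H}\sum_j\kappa_{ij}h_{ij}^2 .
$$
Since $u_i'\bar u_i\le4$ and $f_i'\ge f_i/2$, it follows that
$$
\frac{(f'_i)^2}{\bar u_i}-\frac{(f'_i)^2}{u'_i}
=\frac{(f'_i)^2(u'_i-\bar u_i)}{u'_i\bar u_i}
\ge\frac{f_i^2}{32H}\sum_j\kappa_{ij}h_{ij}^2 .
$$
On the other hand, Cauchy–Schwarz and $u(e_i)\ge1$ give
$$
\frac{(f'_i)^2}{\bar u_i}\le\omega_i\frac{f_i^2}{u_i}+\tau g_i+\sum_j\kappa_{ij}\frac{f_j^2}{u_j}.
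$$
Combine the last two displays, multiply by $s_i$, sum over $i$, and use (3). With $\Psi=\sum_is_if_i^2/u_i$,
$$
\Psi'+\frac{\tau\lambda}{32H}\sum_{ij\in E}a_{ij}h_{ij}^2(f_i^2+f_j^2)\le\Psi+\tau v .
$$
Again $0\le\Psi\le v$, so the middle terms sum to at most $2\tau Tv$. This is the second bound. ∎

### A.3 Transfer of Cuts: Proof of Theorem 1

The row sums of $M$ equal its column sums. Therefore
$$
\widetilde{\operatorname{cut}}(A)=\operatorname{Avg}\sum_{i\in V_A}s_i(1-f_i^t)=\operatorname{Avg}\sum_{i\notin V_A}s_if_i^t. \tag{6}
$$

**Part (i).** Multiply (1) by $s_i$, and sum over $i\in S$ and over the labels in $A$. Edges inside $S$ cancel, leaving
$$
\sum_{i\in S}s_i(g_i-f_i^t)=\lambda\sum_{i\in S,\,j\notin S}a^t_{ij}(f_i^t-f_j^t)+\frac1\tau\sum_{i\in S}s_i(f_i^{t+1}-f_i^t).
$$
By part 1 of Lemma 1,
$$
a^t_{ij}|f_i^t-f_j^t|\le3a^t_{ij}h^t_{ij}\le3W_{ij}.
$$
So the first term on the right is at most $3\lambda\operatorname{cut}(S)$. The second telescopes, and its average is at most $v/(\tau T)$ by (4).

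Since $|g_i-f_i^t|\le1$, replacing $S$ by $V_A$ on the left changes that side by at most $\operatorname{vol}(S\triangle V_A)$. Now (6) gives (i). At a stationary point, let $T\to\infty$.

**Part (ii).** We suppress the index $t$. By the definition of $a_{ij}$,
$$
W_{ij}|f_i^2-f_j^2|=a_{ij}\,|f_i-f_j|\,\sqrt{\lambda^{-2}+h_{ij}^2}\;(f_i+f_j).
$$
Since $\lambda^{-2}a_{ij}\le W_{ij}/\lambda$, we also have
$$
\sum_{ij\in E}\lambda^{-2}a_{ij}(f_i^2+f_j^2)\le\frac1\lambda\sum_id_if_i^2\le\frac v\lambda. \tag{7}
$$
Apply Cauchy–Schwarz over edges and times, together with $(f_i+f_j)^2\le2(f_i^2+f_j^2)$. Lemma 2 and (7) give
$$
\operatorname{Avg}\sum_{ij\in E}W_{ij}|f_i^2-f_j^2|
\le\sqrt{\frac{2v}\lambda}\,\sqrt{\frac{2(64H+1)v}\lambda}
\le\frac{17\sqrt H\,v}{\lambda}. \tag{8}
$$
The left side is at least $\sum_{ij\in E}W_{ij}|y_i-y_j|$. This in turn is at least
$$
\int_{1/2}^{3/4}\operatorname{cut}(\{y>\theta\})\,d\theta .
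$$
Hence $\operatorname{cut}(X(A))\le68\sqrt H\,v/\lambda$.

If $i\in X(A)\setminus V_A$, then $\operatorname{Avg}f_i\ge y_i>1/2$. If $i\in V_A\setminus X(A)$, then $\operatorname{Avg}(1-f_i)\ge(1-y_i)/2\ge1/8$. By (6), these two sets have volumes at most $2\,\widetilde{\operatorname{cut}}(A)$ and $8\,\widetilde{\operatorname{cut}}(A)$.

Finally, the scores of disjoint label sets sum to at most one at each vertex. At most one of them can exceed $1/2$, so the rounded sets are disjoint. ∎

### A.4 Tightness: Proof of Proposition 1

Draw an ordered pair $(x,x')$ with probability proportional to $\widetilde W_{xx'}$. For a set of half the vertices, $\widetilde\varphi$ is the probability that it separates the pair. Let $b$ be the fraction of coordinates in which $x$ and $x'$ differ. The hypothesis gives $\mathbb Eb\le\delta$.

Choose a uniformly random unit vector $w\in\mathbb R^d$, and put $B=\{x:\langle w,x\rangle>0\}$. Almost surely $B$ contains half the vertices. It separates a given pair with probability $\arccos(1-2b)/\pi\le\sqrt b$. By the inequalities of Jensen and Markov, $\widetilde\varphi(B)\le2\sqrt\delta$ with probability at least $1/2$.

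Also $d\sum_\ell w_\ell^4\to3$ in probability. For large $d$ we can thus fix $w$ with $\widetilde\varphi(B)\le2\sqrt\delta$ and $d\sum_\ell w_\ell^4\le4$.

Now let $x$ be uniform and put $Y=\langle w,x\rangle$. Since $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, Hölder's inequality gives $\mathbb E|Y|\ge1/\sqrt3$. Let $F$ be the $\pm1$ indicator of $X$, and put $\hat F_\ell=\mathbb E[F(x)x_\ell]$. The event $x\in X\triangle B$ has probability at most $1/100$, so
$$
\sum_\ell w_\ell\hat F_\ell=\mathbb E[FY]\ge\mathbb E|Y|-2\,\mathbb E\big[|Y|\mathbf 1_{X\triangle B}\big]\ge\frac1{\sqrt3}-\frac15 .
$$

The coordinates with $|w_\ell|>10/\sqrt d$ have $\sum w_\ell^2\le4/100$. Since $\sum_\ell\hat F_\ell^2\le1$, they contribute at most $1/5$ to the left side. Therefore
$$
\sum_\ell|\hat F_\ell|\ge\frac{\sqrt d}{10}\Big(\frac1{\sqrt3}-\frac25\Big)\ge\frac{\sqrt d}{60}.
$$
The set $X$ cuts at least $2^{d-1}|\hat F_\ell|$ edges in direction $\ell$. As $\operatorname{vol}(B)=d\,2^{d-1}$, the claim follows. ∎

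### A.5 Two Clusters: Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $A$ index the given cells inside $S$. By Theorem 1(i),
$$
\widetilde{\operatorname{cut}}(A)\le(3\gamma+\gamma+\gamma)\operatorname{vol}(S)\le10\gamma\operatorname{vol}(V_A).
$$
Hence $\mu_2\le20\gamma$, and the sweep finds $B$ with $\widetilde\varphi(B)\le\sqrt{40\gamma}\le1/20$.

Put $v=\operatorname{vol}(V_B)$, so that $v\le\operatorname{vol}(V)/2$. By Theorem 1(ii), $\operatorname{vol}(X\triangle V_B)\le v/2$. Both $X$ and $\bar X$ therefore have volume at least $v/2$, and
$$
\operatorname{GraphCut}(X,\bar X)\le\frac{2\operatorname{cut}(X)}v\le\frac{136\sqrt H}\lambda\le\frac{544\sqrt H}{\gamma}\operatorname{GraphCut}(S,\bar S).
$$
Since $H=O(\ln(1+r))$, this proves the theorem. ∎

**Corollary 1.** For $\beta>0$, construct cells as follows.

1. Make every vertex with $s_i\ge\beta$ a singleton cell.
2. Root a spanning tree and process its vertices from the leaves upward.
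3. A vertex receives one bundle of unassigned vertices from each child. Each bundle has volume less than $\beta$ and may be empty. If the vertex is itself unassigned, it forms one more bundle.
4. The vertex merges its bundles one at a time, closing a cell whenever the merged volume reaches $\beta$. It passes the remainder to its parent.
5. A nonempty remainder at the root becomes the last cell.

All cells but at most one have volume at least $\beta$. Every cell with more than one vertex has volume less than $2\beta$.

Each tree edge carries one bundle, and that bundle ends in a single cell. The edges that carried the vertices of a cell connect those vertices. A set $S$ therefore splits at most $c=c(S)$ cells. If $A$ indexes the cells contained in $S$, then
$$
\operatorname{vol}(S\setminus V_A)\le2\beta c,\qquad|A|\le\operatorname{vol}(S)/\beta+1 .
$$

The algorithm tries all powers of two between $1$ and $2\operatorname{vol}(V)$ for each of $\beta$, $r$ and $\lambda$. It uses $\tau=1/(4\lambda^2)$ and $T=4\lambda^2/\gamma$. It returns the best bipartition found, counting one arbitrary bipartition among the candidates. This takes polynomial time.

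If $\varphi(S)>\gamma$, the arbitrary bipartition suffices. Otherwise a scale allowed by Theorem 2 is tried, because $\varphi(S)\ge1/\operatorname{vol}(V)$. There are then two ways to apply that theorem.

- For $\beta=1$ the cells are singletons, so some $r\le2|S|$ works.
- Let $\beta$ be the integer power of two with $\gamma\operatorname{vol}(S)/(4c)<\beta\le\gamma\operatorname{vol}(S)/(2c)$. Its cells are among those tried, since every $\beta\le1$ gives singletons. We have $\operatorname{vol}(S\setminus V_A)\le\gamma\operatorname{vol}(S)$ and $|A|\le4c/\gamma+1$, so some $r=O(c)$ works. ∎

### A.6 Several Clusters: Proof of Theorem 3

By Theorem 1(i), every $S_\ell$ has
$$
\widetilde\varphi(S_\ell)\le3\lambda\rho+\frac1{8\Lambda}\le\frac1{2\Lambda}.
$$
The Dirichlet energy of $\sum_\ell\alpha_\ell\mathbf 1_{S_\ell}$ in $\widetilde W$ is at most $2\sum_\ell\alpha_\ell^2\,\widetilde{\operatorname{cut}}(S_\ell)$. The min–max principle therefore gives $\mu_k\le1/\Lambda$.

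The rounding returns disjoint sets $B_1,\dots,B_{k'}$ with $\widetilde\varphi(B_\ell)\le1/20$. By Theorem 1(ii), the sets $X_\ell=X(B_\ell)$ are disjoint and have $\operatorname{vol}(X_\ell)\ge\operatorname{vol}(B_\ell)/2$. Hence
$$
\varphi(X_\ell)\le136\sqrt H/\lambda=O(\Lambda\sqrt H\rho).\qquad∎
$$

For the consequence about GraphCut, take $k'=k$ and $r=n$. Let $\rho$ be the largest value of $\varphi$ in an optimal partition, so the optimum is at least $\rho/2$. If $\rho>1/(8\Lambda)$, every partition is within a factor $O(k\Lambda)$ of the optimum.

Otherwise, apply the theorem and add all unassigned vertices to the $X_\ell$ of largest volume. The cut of the enlarged set is at most the sum of the other cuts. Its value of $\varphi$ is thus at most the sum of the other values. The partition costs at most $\sum_\ell\varphi(X_\ell)=O(k\Lambda\sqrt{\log n}\,\rho)$, and $\Lambda=O(k^4)$ gives the stated ratio.

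### A.7 Minibatches: Proof of Proposition 2

The bound on $\tau$ preserves (2) and (3). Lemma 2 therefore holds for every realization, with $a^t$ computed from $W^t$.

For fixed $i,j,z,z'$, the variables $(W^t_{ij}-W_{ij})\,p^t_{iz}p^t_{iz'}$ are martingale differences bounded by $R\operatorname{vol}(V)$. There are at most $n^4$ such sequences. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ all their time averages have absolute value at most $1/(\lambda n^4)$. On this event, every $A\subseteq Z$ satisfies
$$
\sum_{i,j}\Big|\operatorname{Avg}\,(W^t_{ij}-W_{ij})(f_i^t)^2\Big|\le\frac1\lambda. \tag{9}
$$

For $A=Z$ we have $f^t\equiv1$. So (9) shows that the average sampled cut of any nontrivial $S$ is at most $\operatorname{cut}(S)+1\le2\operatorname{cut}(S)$. The proof of Theorem 1(i) then gives the constant $6$.

For (ii), we may assume $A\neq\emptyset$, so $v\ge1$. By (9), the time average of the left side of (7) is at most $2v/\lambda$. Thus (8) holds with $W^t$ in place of $W$ and $64H+2$ in place of $64H+1$. Its final constant $17$ is unchanged.

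One more use of (9) gives
$$
\sum_{ij\in E}W_{ij}|y_i-y_j|\le\frac{17\sqrt H\,v+1}{\lambda}\le\frac{18\sqrt H\,v}{\lambda}.
$$
The rest of the proof of Theorem 1(ii) applies without change and gives the constant $72$. ∎
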